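# Universality of Improperly Efficient Solutions in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can occur as the set of improperly efficient solutions, in Geoffrion's sense, of a linear fractional vector optimization problem. If the efficient solution set is $P\times\mathbb R_+$, where $P$ is a polytope, they are exactly the sets $S\times\mathbb R_+$ with $S\subset P$ semialgebraic. Up to a semialgebraic homeomorphism and a factor $\mathbb R^2_+$, any two nested semialgebraic sets are the properly efficient and the efficient solution set of some problem. Deciding whether a problem has a properly efficient solution, or an improperly efficient one, is complete for the existential theory of the reals, and is NP-complete for each fixed number $m\ge3$ of criteria. In contrast, for numerators in general position the two kinds of solutions never coexist, and a sufficient condition of Huong and Yen for improper efficiency is also necessary.

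## 1 Introduction

Geoffrion [11] calls an efficient solution of a vector optimization problem *properly efficient* if any gain in one criterion is paid for by a proportional loss in another. The remaining efficient solutions are *improperly efficient*. Since one would like to discard them, it matters where they lie in the efficient solution set and whether their presence can be detected.

*Linear fractional vector optimization problems* (LFVOPs) go back to Choo and Atkins [7, 8]. Their solution sets are more complicated than those of linear problems. For instance, Hoa, Phuong and Yen [13] constructed problems with $m$ criteria whose efficient solution sets have $m$ connected components.

By a theorem of Choo [6], an LFVOP with a bounded constraint set has no improperly efficient solution. For unbounded constraint sets, Huong, Yao and Yen [15, 16] gave sufficient conditions for proper efficiency. Huong and Yen [17] then studied the improperly efficient solutions themselves. They found a condition on the recession cone under which a problem is *pathological*, meaning that all its efficient solutions are improper, and they found necessary conditions for improper efficiency. They asked how the gap between these conditions can be narrowed (Question 1), and whether proper and improper solutions can coexist (Question 2, which appears in another form in [16]). Later work treats approximate solutions of LFVOPs [14] and the existence of properly efficient solutions of nondegenerate polynomial problems [18]. We know of no published answer to either question.

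We show that the two kinds of solutions can coexist in an essentially arbitrary way. After the efficient solution set of any LFVOP is multiplied by a half-line, any semialgebraic set of efficient values can be made improper, with no effect on the others (Theorem 1). This gives an exact classification when the efficient solution set is a polytope times a half-line (Corollary 2). It also realizes all semialgebraic pairs, up to homeomorphism and a factor $\mathbb R_+^2$ (Theorem 2).

For Question 1, we close the gap for numerators in general position (Theorem 4). For arbitrary data, we determine the complexity of deciding whether proper or improper solutions exist (Theorems 5 and 6). In particular, unless NP = coNP, no condition with short, efficiently checkable certificates describes all pathological problems, even with three criteria.

The model for Theorems 1 and 2 is Mnëv's universality theorem [21]. Results of this kind are known for Nash equilibria [9, 25] and for polynomial bilevel programs [3]. From this tradition we take the idea of splitting polynomials into elementary products. Here the products are enforced by Pareto dominance, and one further criterion turns dominated points into improperly efficient ones. The hardness results closest to Theorem 6 concern parametric linear programs [5, 10].

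Section 2 collects definitions and known facts. Section 3 proves the realization theorems. Section 4 gives necessary conditions and treats problems in general position. Section 5 deals with complexity, and Section 6 ends with two questions.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, and inequalities between vectors are componentwise. For a vector $u$ we put $L(u)=\max\{0,u_1,u_2,\dots\}$. A set is *semialgebraic* if it is a finite union of finite intersections of sets $\{g\ge0\}$ and $\{g>0\}$, where the $g$ are polynomials.

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ be nonempty, with recession cone $0^+K=\{v:Cv\le0\}$. For $i\in I=\{1,\dots,m\}$ let
$$p_i(x)=a_i^Tx+\alpha_i,\qquad q_i(x)=b_i^Tx+\beta_i,\qquad f_i=p_i/q_i,$$
where $q_i>0$ on $K$. Each $q_i$ attains its minimum on $K$, so it is bounded away from zero there. Also, $b_i^Tv\ge0$ for $v\in0^+K$. An LFVOP is a problem
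$$\text{(VP)}\qquad\text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in K.$$

**Definition 1.** A point $x\in K$ *dominates* $\bar x\in K$ if $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. The undominated points form the *efficient solution set* $E$.

We call $L(f(\bar x)-f(x))$ the *gain* and $L(f(x)-f(\bar x))$ the *loss* at $x$ relative to $\bar x$.

**Definition 2** (see [11]). A point $\bar x\in K$ is *properly efficient* if, on $K$, the gain is at most a constant multiple of the loss. Equivalently, there is $M>0$ with
$$\|f(x)-f(\bar x)\|\le M\,L(f(x)-f(\bar x))\qquad(\forall x\in K).\tag{1}$$

These points form a subset $E^{Ge}$ of $E$, and we put $E^{im}=E\setminus E^{Ge}$. Membership of a feasible point in each of the three sets depends only on its value under $f$.

We shall use the polyhedral cone $\hat K=\{(x,s):Cx\le sd,\ s\ge0\}$ and the linear forms
$$\hat p_i(x,s)=a_i^Tx+\alpha_is,\qquad \hat q_i(x,s)=b_i^Tx+\beta_is,\qquad e_i^y=\hat p_i-y_i\hat q_i\quad(y\in\mathbb R^m).$$
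On $\hat K$ one has $\hat q_i\ge0$, with strict inequality when $s>0$. We write $e^y=(e^y_1,\dots,e^y_m)$. Note that
$$e_i^y(x,1)=q_i(x)\,(f_i(x)-y_i)\qquad(x\in K).\tag{2}$$

The first lemma is a form of Farkas' lemma [23, Chapter 7].

**Lemma 1.** *Let $Z$ be a polyhedral convex cone and let $h,\ell_1,\dots,\ell_r$ be linear forms. Suppose that $h\ge0$ on $\{w\in Z:\ell_k(w)\le0\ \forall k\}$. Then $h+\sum_k\lambda_k\ell_k\ge0$ on $Z$ for some $\lambda_k\ge0$. In particular, there is $\kappa>0$ with $-h(w)\le\kappa L(\ell_1(w),\dots,\ell_r(w))$ for all $w\in Z$.*

The next lemma is a homogeneous version of the known multiplier rule for (VP); see [8, 20].

**Lemma 2.** *For $\bar x\in K$ and $y=f(\bar x)$, the following are equivalent:*

(i) *$\bar x\in E$;*

(ii) *if $z\in\hat K$ and $e^y(z)\le0$, then $e^y(z)=0$;*

(iii) *there are $\mu_1,\dots,\mu_m>0$ with $\sum_j\mu_je_j^y\ge0$ on $\hat K$.*

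*If they hold, there is $\kappa>0$ such that*
$$\|e^y(z)\|\le\kappa L(e^y(z))\qquad(\forall z\in\hat K).\tag{3}$$

*Proof.* Assume (i), and let $z\in\hat K$ satisfy $e^y(z)\le0$. Then $z+(\bar x,1)=s(x,1)$ with $s\ge1$ and $x\in K$. Since $e^y(\bar x,1)=0$, (2) gives $f(x)\le y$. Hence $f(x)=y$ and $e^y(z)=0$.

Lemma 1 with $h=\sum_je^y_j$ shows that (ii) implies (iii). By (2), (iii) implies (i). Finally, (iii) gives $-\mu_ie_i^y(z)\le(\sum_j\mu_j)L(e^y(z))$ for every $i$, and (3) follows. $\square$

Combining (2) and (3), one obtains Choo's theorem [6] in the following form.

**Lemma 3.** *If all the ratios $q_i/q_j$ are bounded on $K$, then $E=E^{Ge}$.*

## 3 Sufficient Conditions

In this section we show that, apart from a half-line factor, semialgebraicity is sufficient for a set to occur as $E^{im}$. A small example already answers Question 2 of [17].

**Example 1.** Let $K=[-1,1]\times\mathbb R_+$ and $f(x)=\big(-x_1,\ x_1/(1+x_2)\big)$. Points with $x_1>0$ are improved by increasing $x_2$. Points with $x_1<0<x_2$ are improved by decreasing $x_2$.

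The points $(0,x_2)$ are efficient, since $f(x)\le0$ forces $x_1=0$. They are improper, since at $(1,t)$ the gain is $1$ and the loss is $1/(1+t)$.

The points $(-a,0)$ with $0<a\le1$ are properly efficient. Indeed, where $x_1\le0$ one has $f_1+f_2\ge0$, so the gain does not exceed the loss. Where $x_1>0$, the gain is at most $2$ and the loss is at least $a$.

The general construction rests on the next lemma. It expresses an arbitrary semialgebraic condition on an efficient value $y$ through the inequalities $e^y\le0$ alone.

**Lemma 4.** *Let (VP) and a semialgebraic set $T\subset\mathbb R^m$ be given. There are a polyhedral convex cone $Z\subset\mathbb R^N_+$, a linear form $h$ on $\mathbb R^N$, and linear maps $z^1,\dots,z^r:\mathbb R^N\to\mathbb R^{n+1}$ sending $Z$ into $\hat K$, such that for every $y\in f(E)$*
$$y\notin T\iff\exists w\in Z:\quad h(w)<0,\quad e^y(z^k(w))\le0\ \ (k=1,\dots,r).\tag{4}$$

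*Proof.* *Step 1.* Consider a finite system of homogeneous linear equations in nonnegative variables $\omega_1,\omega_2,\dots$, whose coefficients are polynomials in $y$. Say that it *represents* the set of all $y$ for which it has a solution with $\omega_1>0$.

The equation $g(y)\omega_1=\omega_2$ represents $\{g\ge0\}$, and $g(y)\omega_2=\omega_1$ represents $\{g>0\}$. Now take two systems in disjoint variables $\omega$ and $\omega'$. Adding the equation $\omega_1=\omega_1'$ represents the intersection of their sets, because solutions can be rescaled. Adding a new first variable equal to $\omega_1+\omega_1'$ represents the union, because each system has the zero solution. Thus some system represents $\mathbb R^m\setminus T$.

*Step 2.* Given a variable $\omega$ and an index $i$, we may add two new nonnegative variables and the equation
$$\omega^+-\omega^-=y_i\,\omega.\tag{5}$$
This puts no restriction on the old variables. In this way the product of $y_i$ with any linear form in the variables becomes a linear form in new variables. By induction on the degree, so does the product of any monomial in $y$ with a variable. We may therefore assume that $y$ occurs only in $r$ equations of the form (5), and that all the other equations have constant coefficients.

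*Step 3.* For the $k$-th equation (5), introduce a vector variable $z^k$ subject to
$$z^k\in\hat K,\qquad \hat p_i(z^k)=\omega^+-\omega^-,\qquad\hat q_i(z^k)=\omega.\tag{6}$$
Let $y=f(\bar x)$ with $\bar x\in E$. If (6) holds and $e^y(z^k)\le0$, then $e_i^y(z^k)=0$ by Lemma 2, which is (5). Conversely, if (5) holds, then $z^k=\omega\,(\bar x,1)/q_i(\bar x)$ satisfies (6) and $e^y(z^k)=0$.

Write each $z^k$ as a difference of two nonnegative vector variables, and collect all the variables in $w\in\mathbb R^N_+$. Let $Z$ be defined by the conditions (6) and the equations with constant coefficients. Then (4) holds with $h(w)=-\omega_1$. $\square$

**Theorem 1.** *Let (VP) be any LFVOP and let $T\subset\mathbb R^m$ be any semialgebraic set. There are a polytope $W\ni0$ and an LFVOP $(\mathrm{VP})_T$ on $K\times\mathbb R_+\times W$ whose efficient and properly efficient solution sets are*
$$E_T=E\times\mathbb R_+\times\{0\},\qquad E_T^{Ge}=\big(E^{Ge}\cap f^{-1}(T)\big)\times\mathbb R_+\times\{0\}.$$

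*Proof.* Take $Z,h,z^1,\dots,z^r$ from Lemma 4. Put $W=Z\cap[0,1]^N$, $\sigma(w)=w_1+\dots+w_N$ and $q=q_1+\dots+q_m$. The problem $(\mathrm{VP})_T$ has the variables $(x,t,w)$ and the criteria
$$f_j(x),\qquad g^k_j(x,w)=\frac{p_j(x)+\hat p_j(z^k(w))}{q_j(x)+\hat q_j(z^k(w))},\qquad\frac{h(w)}{q(x)},\qquad\frac{\sigma(w)}{1+t},\tag{7}$$
where $j\in I$ and $k=1,\dots,r$. All the denominators are positive on the constraint set.

*The efficient solutions.* If $w\neq0$, increasing $t$ improves the last criterion and changes no other. So efficient solutions have $w=0$. A point with $w=0$ can only be dominated by a point with $\sigma(w)\le0$, that is, with $w=0$. On $\{w=0\}$, the criteria (7) are copies of $f$ together with two zeros. Hence $E_T=E\times\mathbb R_+\times\{0\}$. Comparison with the points of $\{w=0\}$ also shows that $(\bar x,\bar t,0)$ is improper whenever $\bar x\in E^{im}$.

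Now fix $\bar x\in E^{Ge}$ and $\bar t\ge0$, and put $y=f(\bar x)$. Gains and losses below are relative to $(\bar x,\bar t,0)$.

*The case $y\notin T$.* Choose $w$ as in (4), and scale it so that $w\in W$. At $(\bar x,t,w)$, the criteria $f_j$ are unchanged, and $g_j^k\le y_j$ because $e_j^y(z^k(w))\le0$. The gain is at least $-h(w)/q(\bar x)>0$. The loss is $\sigma(w)/(1+t)$, which tends to $0$ as $t\to\infty$. So $(\bar x,\bar t,0)$ is improper.

*The case $y\in T$.* Let $M$ be as in (1), and let $(x,t,w)$ be a feasible point with loss $\lambda$. The vector $(x,1)+z^k(w)$ is a positive multiple of $(x^k,1)$ for some $x^k\in K$, and $g^k(x,w)=f(x^k)$. Applying (1) to $x$ and to $x^k$, we get
$$\|f(x)-y\|\le M\lambda,\qquad\|g^k(x,w)-y\|\le M\lambda.\tag{8}$$
Consequently,
$$\begin{aligned}e_j^y(z^k(w))&=\big(g_j^k(x,w)-y_j\big)\big(q_j(x)+\hat q_j(z^k(w))\big)-\big(f_j(x)-y_j\big)q_j(x)\\&\le M\lambda\big(2q_j(x)+\hat q_j(z^k(w))\big)\le M'\lambda\,q(x).\end{aligned}$$
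The constant $M'$ does not depend on $(x,t,w)$, since $W$ is bounded and $q$ is bounded away from zero.

As $y\in T$, (4) allows us to apply Lemma 1 to $h$ and the forms $e^y_j\circ z^k$. This gives $-h(w)/q(x)\le\kappa M'\lambda$. The last criterion in (7) yields no gain, because it is nonnegative. Together with (8), this bounds the gain by a constant multiple of $\lambda$. So $(\bar x,\bar t,0)$ is properly efficient. $\square$

**Corollary 1.** *Let $P\subset\mathbb R^n$ be a nonempty polyhedral convex set and let $S\subset P$ be semialgebraic. There is an LFVOP with*
$$E=P\times\mathbb R_+\times\{0\},\qquad E^{im}=S\times\mathbb R_+\times\{0\}.$$

*Proof.* For $f(x)=(x,-x)$ on $P$, every feasible point is properly efficient. Apply Theorem 1 with $T=(\mathbb R^n\setminus S)\times\mathbb R^n$. $\square$

**Remark 1.** Thus $E^{Ge}$ can be nonempty and nowhere dense in a convex set $E$, and it need not be locally closed. If $P$ is a polytope, the recession cone of the new constraint set is a single ray, and only one criterion varies along it.

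**Remark 2.** In the case $y\notin T$, the value of $(\bar x,\bar t,0)$ is dominated by a limit of attained values. Such a solution is also improper in the sense of Borwein [4]. Geoffrion's properness implies Borwein's, so Corollary 1 and Theorem 2 below hold for both notions.

**Example 2.** Let $x\in[1,2]$, $t\ge0$ and $w\in[0,1]^2$, and take the eight criteria
$$\pm x,\qquad\pm\frac{x+w_2}{1+w_1},\qquad\pm\frac{x+2w_1}{1+w_2},\qquad-w_1,\qquad\frac{w_1+w_2}{1+t}.$$
As above, $E=[1,2]\times\mathbb R_+\times\{0\}$. If the loss relative to $(\bar x,\bar t,0)$ is $\lambda$, then $|w_2-\bar xw_1|\le3\lambda$ and $|2w_1-\bar xw_2|\le3\lambda$. Hence $|2-\bar x^2|\,w_1\le9\lambda$, so the solution is proper when $\bar x\ne\sqrt2$. For $\bar x=\sqrt2$, the points with $x=\sqrt2$, $w=(1/2,\sqrt2/2)$ and $t\to\infty$ have gain $1/2$ and vanishing loss. Thus $E^{im}=\{\sqrt2\}\times\mathbb R_+\times\{0\}$ contains no rational point, although the data are integers.

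Next we prescribe the efficient solution set as well.

**Theorem 2.** *Let $S\subset Y$ be arbitrary semialgebraic sets. There are an LFVOP and a semialgebraic homeomorphism of $E$ onto $Y\times\mathbb R^2_+$ which maps $E^{Ge}$ onto $S\times\mathbb R_+^2$.*

*Proof.* The map $x\mapsto x/(1+\|x\|)$ embeds $Y$ in a cube. By [2, Theorem 9.2.1], the cube has a finite semialgebraic triangulation in which the image of $Y$ is a union of open simplices. So we may assume that $Y$ is a union of relatively open faces of the standard simplex in some $\mathbb R^n$. Each such face consists of the points with a given nonempty support $J\subset\{1,\dots,n\}$. Let $\mathcal J$ be the family of supports of the open faces not contained in $Y$.

Put $\tau(x)=x_1+\dots+x_n$. Consider the variables $x$ and $u=(u_J)_{J\in\mathcal J}$, the constraints
$$x\ge0,\qquad\tau(x)\ge1,\qquad0\le u_J\le x_j\quad(J\in\mathcal J,\ j\in J),$$
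and the criteria
$$\frac{x_j}{\tau(x)}\ \ (1\le j\le n),\qquad\varphi_J=-\frac{\sum_{j\notin J}x_j}{\tau(x)+u_J}\ \ (J\in\mathcal J),\qquad\psi=-\frac{\sum_Ju_J}{\tau(x)+1}.$$
We claim that the efficient solution set of this problem is
$$E_0=\{(x,0):\tau(x)\ge1,\ x/\tau(x)\in Y\}.$$

If $u\ne0$, then $(2x,2u)$ dominates $(x,u)$, since doubling decreases $\psi$ and preserves the other criteria. If $u=0$ and the support $J$ of $x$ lies in $\mathcal J$, then $u_J$ can be increased slightly. This decreases $\psi$, keeps $\varphi_J=0$, and changes nothing else. So every efficient solution lies in $E_0$.

Conversely, let $(x,0)\in E_0$, and let $(x',u')$ be a feasible point at which no criterion is larger. The first $n$ criteria sum to $1$, so $x'/\tau(x')=x/\tau(x)$. Suppose that $u'_J>0$ for some $J\in\mathcal J$. The constraints give $x'_j>0$ for $j\in J$. The inequality $\varphi_J(x',u')\le\varphi_J(x,0)=\varphi_J(x',0)$ gives $x'_j=0$ for $j\notin J$. Then $J$ is the support of $x$, contrary to $x/\tau(x)\in Y$. Hence $u'=0$, and the two points have the same value. This proves the claim.

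All the denominators lie between $\tau(x)$ and $2\tau(x)$. By Lemma 3, every point of $E_0$ is properly efficient. Apply Theorem 1, with $T$ the set of vectors whose first $n$ coordinates form a point of $S$. The required homeomorphism sends $((x,0),t,0)$ to $(x/\tau(x),\tau(x)-1,t)$. $\square$

**Remark 3.** In particular, the pair $(E,E^{Ge})$ can have the homotopy type of any finite simplicial complex together with a subcomplex. The examples in [13] have the homotopy type of a finite set.

## 4 Necessary Conditions

Both theorems of this section follow from one lemma. Its proof refines the limiting argument of [17, Theorem 3] by sorting the denominators according to their growth.

**Lemma 5.** *Let $\bar x\in E^{im}$ and $y=f(\bar x)$. There are a nonempty set $J\subsetneq I$ and vectors $v,v'\in0^+K$, with $v\ne0$, such that:*

(i) *$b_j^Tv=0$ and $a_j^Tv\le0$ for $j\in J$;*

(ii) *$b_j^Tv'=0$ for $j\in J$, and $b_l^Tv'>0$ for $l\notin J$;*

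(iii) *if $E^{Ge}\neq\emptyset$, then $e^y(v,0)=0$.*

*Proof.* There are $i\in I$ and points $x^k\in K$ such that
$$\gamma_k:=y_i-f_i(x^k)>0,\qquad\lambda_k:=L(f(x^k)-y),\qquad\lambda_k/\gamma_k\to0.$$
After passing to a subsequence, each ratio $q_j(x^k)/q_i(x^k)$ has a limit in $[0,\infty]$, and $\gamma_k$ either is bounded or tends to $\infty$. Let $J$ be the set of those $j$ for which the limit is finite. Then $i\in J$. By (2) and (3),
$$\gamma_kq_i(x^k)\le\kappa\lambda_k\max_jq_j(x^k),$$
so $J\ne I$.

Fix $l\notin J$. At the points $(x^k,1)/q_l(x^k)$ of $\hat K$, we have $\hat q_l=1$ and $\hat q_j\to0$ for $j\in J$. Linear images of polyhedral cones are closed. Hence some $(v^l,s)\in\hat K$ satisfies $\hat q_l=1$ and $\hat q_j=0$ for $j\in J$. Since $\hat q_i(v^l,s)=0$, we have $s=0$. Then $v'=\sum_{l\notin J}v^l$ satisfies (ii).

Suppose that $\gamma_k$ is bounded, so that $\lambda_k\to0$. Since $q_l(x^k)\to\infty$ for $l\notin J$, we have $\|x^k\|\to\infty$. We may assume that $x^k/\|x^k\|\to v\in0^+K\setminus\{0\}$. For $j\in J$ one has $q_j(x^k)=o(q_l(x^k))=o(\|x^k\|)$, so $b_j^Tv=0$. For every $j\in I$, dividing $e_j^y(x^k,1)\le\lambda_kq_j(x^k)$ by $\|x^k\|$ gives $e_j^y(v,0)\le0$ in the limit. By Lemma 2, $e^y(v,0)=0$. In particular, $a_j^Tv=y_jb_j^Tv=0$ for $j\in J$. So (i) and (iii) hold.

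Suppose that $\gamma_k\to\infty$. Relative to any fixed point of $K$, the gain at $x^k$ is at least $\gamma_k-O(1)$, and the loss is at most $\lambda_k+O(1)=o(\gamma_k)$. Thus $E^{Ge}=\emptyset$, and (iii) holds vacuously. The points $z^k=(x^k,1)/(\gamma_kq_i(x^k))$ satisfy $e_i^y(z^k)=-1$ and
$$\hat q_j(z^k)\to0,\qquad\max\{0,e^y_j(z^k)\}\to0\qquad(j\in J).$$
The cone $\{(\hat q_j(z),\,e_j^y(z)+\rho_j)_{j\in J}:z\in\hat K,\ \rho\ge0\}$ is polyhedral, hence closed. So some $z\in\hat K$ satisfies $e_i^y(z)\le-1$, and $\hat q_j(z)=0$, $e_j^y(z)\le0$ for all $j\in J$. As before, $z=(v,0)$. This $v$ is nonzero and satisfies (i). $\square$

**Theorem 3.** *The sets $E$, $E^{Ge}$ and $E^{im}$ are semialgebraic. If $E^{Ge}\ne\emptyset$ and $\bar x\in E^{im}$, then there is $v\in0^+K\setminus\{0\}$ such that $f$ is constant on $K\cap(\bar x+\mathbb Rv)$ and $a_i^Tv=b_i^Tv=0$ for some $i$. In particular, if $E^{Ge}\neq\emptyset$, then $E^{im}$ is a union of half-lines.*

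*Proof.* The three sets are defined by first-order formulas, so they are semialgebraic by the Tarski–Seidenberg theorem. This standard argument is used for polynomial problems in [12]. Take $v$ from Lemma 5. Then $e^y(\bar x+tv,1)=0$ for all $t\in\mathbb R$, and (2) shows that $f$ is constant on the feasible part of this line. For $i\in J$, we have $a_i^Tv=y_ib_i^Tv=0$. $\square$

**Remark 4.** Theorem 3 of [17] provides a direction $v$ with at least one of two properties: (c) $b_i^Tv=0$ and $a_i^Tv\le0$ for some $i$; (d) $\langle\nabla f_j(\bar x),v\rangle=0$ for all $j$. Unless the problem is pathological, the direction obtained above has both.

Hence the half-line factor in Corollary 1 cannot be omitted, and we obtain an exact classification.

**Corollary 2.** *Let $P$ be a nonempty polytope and let $X\subset P\times\mathbb R_+$. There is an LFVOP with $E=P\times\mathbb R_+\times\{0\}$ and $E^{im}=X\times\{0\}$ if and only if $X=S\times\mathbb R_+$ for a semialgebraic set $S\subset P$.*

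*Proof.* Sufficiency is Corollary 1. For necessity, take $S=P$ if $E^{Ge}=\emptyset$. Otherwise let $(x,t,0)\in E^{im}$, and let $v$ be given by Theorem 3. The half-line from $(x,t,0)$ in the direction $v$ lies in $E$. As $P$ is bounded, $v$ is a positive multiple of $(0,1,0)$. So $f$ is constant on $\{x\}\times\mathbb R_+\times\{0\}$, and this whole set lies in $E^{im}$. Thus $X=S\times\mathbb R_+$, and $S$ is semialgebraic because $X$ is. $\square$

We turn to Question 1 of [17]. The sufficient condition of that paper is the following.

**Proposition 1** ([17, Theorem 2]). *One has $E^{Ge}=\emptyset$ if there are $i\in I$ and $v\in0^+K$ such that*

(a) *$b_i^Tv=0$ and $a_i^Tv<0$;*

(b) *each $j\ne i$ satisfies $b_j^Tv>0$, or else $b_j^Tv=0$ and $a_j^Tv\le0$.*

**Definition 3.** The numerators of (VP) are *in general position* if the map
$$\operatorname{span}\Phi\to\mathbb R^J,\qquad v\mapsto(a_j^Tv)_{j\in J},$$
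is injective or surjective whenever $\Phi$ is a face of $0^+K$ and $J\subset I$ is a nonempty set with $b_j\perp\Phi$ for all $j\in J$.

These are finitely many conditions of maximal rank. For any fixed $K$ and any fixed denominators, they hold for all $(a_1,\dots,a_m)$ outside a proper algebraic subset of $\mathbb R^{mn}$.

**Theorem 4.** *Let the numerators be in general position. If some $i\in I$ and $v\in0^+K$ satisfy* (a) *and* (b)*, then $E^{Ge}=\emptyset$. Otherwise $E^{Ge}=E$.*

*Proof.* The first assertion is Proposition 1. For the second, suppose that $E^{im}\ne\emptyset$, and take $J,v,v'$ from Lemma 5. Let $\Phi$ be the face of $0^+K$ that has $v$ in its relative interior. For $j\in J$, the form $b_j^T$ is nonnegative on $\Phi$ and vanishes at $v$, so $b_j\perp\Phi$.

Let $J_0=\{j\in J:a_j^Tv=0\}$. If $J_0\neq\emptyset$, the map in Definition 3 for $\Phi$ and $J_0$ has $v$ in its kernel, and is therefore surjective. So, whether or not $J_0$ is empty, some $v''\in\operatorname{span}\Phi$ satisfies $a_j^Tv''=-1$ for all $j\in J_0$. For small $\varepsilon>0$, the vector $v+\varepsilon v''$ lies in $\Phi$ and satisfies $a_j^T(v+\varepsilon v'')<0$ for all $j\in J$.

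For small $\varepsilon'>0$, the vector $v^*=v+\varepsilon v''+\varepsilon'v'\in0^+K$ then satisfies
$$b_j^Tv^*=0,\quad a_j^Tv^*<0\quad(j\in J),\qquad b_l^Tv^*>0\quad(l\notin J).$$
Thus (a) and (b) hold for $v^*$ and any $i\in J$. $\square$

**Remark 5.** Conditions (a) and (b) can be tested with $O(m^3)$ linear programs. For each $i$, start from $D=\{v\in0^+K:b_i^Tv=0,\ a_i^Tv\le-1\}$. While $D\neq\emptyset$ and some untreated $j\ne i$ has $b_j\perp D$, add the constraint $a_j^Tv\le0$. No vector of $D$ satisfying (b) is ever removed. If $D$ is nonempty at the end, any point of its relative interior satisfies (a) and (b).

## 5 Computational Complexity

We now assume that the data are rational, and consider two decision problems:

- PROPER: is $E^{Ge}\ne\emptyset$?
- IMPROPER: is $E^{im}\ne\emptyset$?

A negative answer to the first means that (VP) is pathological. A negative answer to the second means that the conclusion of Choo's theorem holds for (VP).

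The class $\exists\mathbb R$, which contains NP, consists of the problems reducible in polynomial time to deciding existential sentences over the reals. By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[1/2,2]^n$.

For $y\in\mathbb R^m$, $i\in I$ and $c,\gamma>0$, let $\Sigma_i(y,c,\gamma)$ be the following linear system in $x$:
$$Cx\le d,\qquad p_i(x)\le(y_i-\gamma)q_i(x),\qquad p_j(x)\le(y_j+c\gamma)q_j(x)\quad(j\ne i).$$

**Lemma 6.** *Let $\bar x\in K$ and $y=f(\bar x)$. If (1) holds, then every system $\Sigma_i(y,c,\gamma)$ with $c<1/M$ is infeasible. Conversely, suppose that for some $c>0$ these $m$ systems are infeasible for all sufficiently small and all sufficiently large $\gamma>0$. Then $\bar x\in E^{Ge}$.*

*Proof.* A solution of the system has gain at least $\gamma$ and loss at most $c\gamma$. This proves the first claim. For the second, let the systems be infeasible for $\gamma\le\gamma_0$ and for $\gamma\ge\gamma_1$, where $0<\gamma_0<\gamma_1$. Let $x\in K$ have gain $\gamma=y_i-f_i(x)>0$. If $\gamma\notin(\gamma_0,\gamma_1)$, the loss exceeds $c\gamma$. Otherwise, since $x$ does not solve $\Sigma_i(y,c,\gamma_0)$, the loss exceeds $c\gamma_0\ge(c\gamma_0/\gamma_1)\gamma$. $\square$

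**Theorem 5.** *PROPER and IMPROPER are $\exists\mathbb R$-complete. They remain so for problems whose efficient solution set is known to be $[1/2,2]^n\times\mathbb R_+\times\{0\}$.*

*Proof.* *Hardness.* Given a system as in [1], let $g$ be the sum of the squares of its residuals. This polynomial has degree at most $4$. Apply Theorem 1 to $f(x)=(x,-x)$ on $[1/2,2]^n$. Take $T=\{y:g(y_1,\dots,y_n)=0\}$ for PROPER, and the complement of this set for IMPROPER. In both cases the answer is positive exactly when the system is solvable. Each monomial of $g$ requires a bounded number of equations (5), so the construction takes polynomial time.

*Membership.* We quantify existentially over $\bar x\in K$ and $y=f(\bar x)$. By Lemma 2(iii) and Farkas' lemma, $\bar x\in E$ if and only if there are $\mu_1,\dots,\mu_m>0$ and $\eta\ge0$ with
$$\sum_j\mu_j(a_j-y_jb_j)+C^T\eta=0,\qquad\sum_j\mu_j(\alpha_j-y_j\beta_j)\ge d^T\eta.$$
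It remains to express both $\bar x\in E^{Ge}$ and $\bar x\notin E^{Ge}$ existentially.

Regard $c$ and $\gamma$ as indeterminates, and order the field $\mathbb R(c,\gamma)$ in two ways. To find the sign of a nonzero polynomial, take its terms of lowest degree in $\gamma$ (first ordering) or of highest degree in $\gamma$ (second ordering). Among these, read the sign of the coefficient of the term of lowest degree in $c$. For each small real $c>0$, this is the sign of the polynomial at all small, respectively all large, real $\gamma>0$.

Write $\Sigma_i(y,c,\gamma)$ as $Ax\le b$. Farkas' lemma holds over every ordered field. So for each $i$ and each ordering, after clearing denominators, exactly one of the following exists:

- a *solution*: a polynomial vector $X$ and a polynomial $s>0$ with $AX\le sb$;
- a *refutation*: a polynomial vector $U\ge0$ with $U^TA=0$ and $U^Tb<0$.

If all $2m$ cases have refutations, substituting real values of $c,\gamma$ and using Lemma 6 gives $\bar x\in E^{Ge}$. If one case has a solution, then for every small $c>0$ some real system $\Sigma_i(y,c,\gamma)$ is feasible, so $\bar x\notin E^{Ge}$.

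By taking basic solutions and using Cramer's rule, we may assume that the nonzero entries of $X,s,U$ are, up to sign, minors of $(A,b)$. Only $m$ rows of this matrix involve $c$ and $\gamma$, and their entries have degree at most one in each. So these polynomials have degree at most $m$ in each indeterminate. We quantify existentially over their real coefficients. The conditions on $X,s,U$ say that certain polynomials vanish, or that their first nonzero coefficient in a fixed order has a given sign. This is a quantifier-free formula of polynomial length. $\square$

**Remark 6.** The construction also applies to bounded problems. Let $K$ be a polytope, and delete $t$ and the last criterion from (7). The two cases in the proof of Theorem 1 then show that $(\bar x,0)$ is efficient exactly when $\bar x\in E\cap f^{-1}(T)$. Hence it is $\exists\mathbb R$-complete to decide whether an LFVOP on a polytope has an efficient solution satisfying one given linear inequality, here $\sigma(w)\le0$.

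**Theorem 6.** *For every fixed $m\ge3$, PROPER and IMPROPER are NP-complete. They are NP-hard already for problems with two affine criteria, one fractional criterion, and a known efficient solution.*

*Proof.* *Hardness.* It suffices to treat $m=3$, because criteria can be repeated. Consider functions of $u\in[0,1]$ defined recursively by
$$\xi_k^*(u)=\max\{0,\ \ell_k(u,\xi_1^*(u),\dots,\xi^*_{k-1}(u))\}\qquad(k=1,\dots,N),\tag{9}$$
where the $\ell_k$ are affine, with rational coefficients bounded in absolute value by an integer $B$. Put $c_k=(1+2B)^{N-k}$ and $\Lambda=1+\sum_kc_k(1+B)^k$. In the variables $(u,\xi,r,t)$, take the constraints
$$0\le u\le1,\quad\xi_k\ge0,\quad\xi_k\ge\ell_k(u,\xi_1,\dots,\xi_{k-1}),\quad0\le r\le\xi_N,\quad t\ge0,$$
and the criteria
$$f_1=H+\Lambda u,\qquad f_2=H-\Lambda u,\qquad f_3=\frac r{1+t},\qquad\text{where }H=\sum_kc_k\xi_k-r.$$
We claim that $E$ consists of the points $(u,\xi^*(u),0,t)$, and that such a point is proper exactly when $\xi_N^*(u)=0$.

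At a feasible point put $D_k=\xi_k-\xi_k^*(u)$. Then $D_k\ge-B\sum_{l<k}|D_l|$, and hence $D_k\ge|D_k|-2B\sum_{l<k}|D_l|$. Since $c_l-2B\sum_{k>l}c_k=1$, summation gives
$$\sum_kc_kD_k\ge\sum_k|D_k|.\tag{10}$$
By induction, $\xi_k^*$ is Lipschitz with constant $(1+B)^k$. So both $H^*=\sum_kc_k\xi_k^*$ and $H^*-\xi_N^*=\sum_{k<N}c_k\xi_k^*$ are Lipschitz with constant $\Lambda-1$.

As in Theorem 1, efficient solutions have $r=0$, and a point with $r=0$ can only be dominated by another such point. By (10), $(u,\xi,0,t)$ is dominated by $(u,\xi^*(u),0,t)$ unless $\xi=\xi^*(u)$. Along the points $(u,\xi^*(u),0,t)$, the criterion $f_1$ is strictly increasing in $u$ and $f_2$ is strictly decreasing. This gives the description of $E$.

Fix an efficient solution with parameter $\bar u$. If $\xi_N^*(\bar u)>0$, raising $r$ to $\xi_N^*(\bar u)$ and letting $t\to\infty$ gives a fixed gain with vanishing loss. Suppose that $\xi_N^*(\bar u)=0$. At any feasible point, (10) and $r\le\xi_N^*(u)+|D_N|$ yield
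$$H\ge H^*(u)-\xi_N^*(u)\ge H^*(\bar u)-(\Lambda-1)|u-\bar u|.$$
So the loss is at least $|u-\bar u|$, and the gain is at most $2\Lambda|u-\bar u|$. This proves the claim.

We now reduce from 3-SAT. We use two devices familiar from the theory of neural networks: the encoding of clauses by recursions like (9) [19], and the iterated tent map [24]. The function $\chi(s)=\min\{3s,3-3s,1\}$ maps $[0,1]$ to itself, and maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Put $s_1(u)=u$ and $s_{k+1}=\chi\circ s_k$. Give the $k$-th Boolean variable the value $s_k(u)$, and its negation the value $1-s_k(u)$. Let $\theta(u)$ be the minimum, over the clauses, of the largest value of a literal in the clause.

If the formula is satisfiable, some $u$ has $s_k(u)\ge2/3$ for the true variables and $s_k(u)\le1/3$ for the false ones. Then $\theta(u)\ge2/3$. If $\theta(u)>1/2$ for some $u$, then declaring the variables with $s_k(u)>1/2$ true satisfies the formula. By the identity $\max\{a,b\}=a+\max\{0,b-a\}$, each of
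$$\max\{0,\ 2/3-\theta\}\qquad\text{and}\qquad\max\{0,\ \theta-1/2\}$$
is the last function $\xi_N^*$ of a recursion (9) of polynomial size. The first choice reduces 3-SAT to PROPER, and the second reduces it to IMPROPER.

*Membership.* The values of (VP) are those of $\rho(u)=(u_j/u_{m+j})_{j\in I}$ on the polyhedron
$$Q=\{(p_1(x),\dots,p_m(x),q_1(x),\dots,q_m(x)):x\in K\}\subset\mathbb R^{2m}.$$
By [23, Theorem 10.2], $Q$ has a finite set of generating points and directions, and a finite set of defining inequalities, each of polynomial bit size. Put $\delta=\min_j\min_Kq_j>0$.

A certificate is a pair of polyhedra $Q_1\subset Q\subset Q_2$. Here $Q_1$ is given by at most $4m+2$ generators, and $Q_2$ by $O(m^2)$ inequalities, which include $u_{m+j}\ge\delta$ for all $j$. The inclusions are checked by linear programming. One then checks the following statement about $\rho$:

- for PROPER, some point of $Q_1$ is properly efficient on $Q_2$;
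- for IMPROPER, some point of $Q_1$ is efficient on $Q_2$ but not properly efficient on $Q_1$.

Each statement implies a positive answer. Each is a first-order sentence whose number of variables and degree are bounded in terms of $m$, so it can be decided in polynomial time [22]. We must show that positive instances have certificates. Two facts will be used.

By Carathéodory's theorem, $Q$ is covered by the finitely many polyhedra spanned by at most $2m+1$ of its generators. By Helly's theorem, a convex set that misses $Q$ misses the intersection of at most $2m$ of its defining half-spaces.

Let $\bar u\in Q$ be improperly efficient, and put $y=\rho(\bar u)$. Take a sequence in $Q$ along which the ratio of gain to loss tends to infinity. One of the covering polyhedra contains infinitely many of its terms, and one contains $\bar u$. Let $Q_1$ be spanned by the generators of these two. To obtain $Q_2$, apply Helly's theorem to each of the $m$ convex sets
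$$\{u:\ u_{m+j}\ge\delta\ \forall j,\ \ \rho(u)\le y,\ \ \rho_i(u)<y_i\}.$$

Let $\bar u\in Q$ be properly efficient with constant $M$, put $y=\rho(\bar u)$, and fix $0<c<1/M$. Take for $Q_1$ a covering polyhedron containing $\bar u$. For all $i$ and $\gamma>0$, the convex set
$$\{u:\ u_{m+j}\ge\delta\ \forall j,\ \ \rho_i(u)\le y_i-\gamma,\ \ \rho_j(u)\le y_j+c\gamma\ \ (j\ne i)\}$$
misses $Q$. It is therefore excluded by a family of at most $2m$ defining inequalities. For fixed $i$, the values of $\gamma$ for which a given family does this form a semialgebraic set, and finitely many such sets cover $(0,\infty)$. So one family works for all small $\gamma$, and one works for all large $\gamma$. Define $Q_2$ by these $2m$ families and the inequalities $u_{m+j}\ge\delta$. By Lemma 6, $\bar u$ is properly efficient on $Q_2$. $\square$

## 6 Conclusions

Question 2 of [17] has a positive answer, and the ways in which proper and improper solutions coexist can be classified. They are described exactly when $E$ is a polytope times a half-line. In general, up to a semialgebraic homeomorphism and a factor $\mathbb R^2_+$, the pair $(E,E^{Ge})$ is subject to no restriction other than being semialgebraic.

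For Question 1, the sufficient condition of [17] is exact for numerators in general position, and it can be tested in polynomial time. For arbitrary numerators, pathological problems with three criteria have no polynomially checkable certificates unless NP = coNP. When the number of criteria is part of the input, the existence of an improperly efficient solution has none unless NP = $\exists\mathbb R$.

We leave two questions open.

**Question A.** *Can the factor $\mathbb R^2_+$ in Theorem 2 be replaced by $\mathbb R_+$?* By Theorem 3, it cannot be removed altogether.

**Question B.** *Which sets $S$ occur in Corollary 2 when the number of criteria is fixed?*
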